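# A Complete Graph-Based Inference Method for Conditional Independence on Nested and Ancestral Sets, Without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shachter showed that two transformations of multiple undirected graphs derive exactly the consequences of the graphoid axioms. Those axioms miss valid probabilistic consequences. This paper introduces a stronger transformation, lifting, which works in a directed graph where one variable may label several nodes. Lifting is sound for all distributions of finite-valued variables. From any collection of graphs it derives every consequence of Shannon's inequalities, and hence of the graphoid axioms. The main theorem is that it derives every probabilistically valid consequence when the vertex sets of the given graphs are nested, or are only two in number. More generally, the vertex sets may be ancestral sets of a directed acyclic graph whose Markov statements on those sets are among the premises. The number of graphs and the conclusion are unrestricted, and no positivity is assumed. Implication for this class is decidable in doubly exponential time. Shannon's inequalities are already incomplete with two nested vertex sets.

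## 1. INTRODUCTION

Shachter [1991] proved that node deletion and graph combination, applied to a collection of undirected graphs, derive the same statements as the axioms of Dawid [1979]. Following him, we call these the graphoid axioms; they are now usually called the semigraphoid axioms. His method does not require strictly positive probabilities. Its limitation is that it proves only what the axioms prove, and no finite set of such axioms captures probabilistic independence [Studený, 1992].

The axioms are known to be complete in several special cases. These include marginal statements [Geiger et al., 1991], causal lists [Geiger et al., 1990], and two premises [Studený, 1994]. They also include saturated premises, which correspond to graphs on a single vertex set [Geiger and Pearl, 1993; Gyssens et al., 2014]. A larger set of rules is complete for four variables [Matúš, 1999]. Graphs on nested vertex sets were studied by Paz et al. [2000], who describe their closure under the axioms together with intersection, rather than their probabilistic consequences. The standard general method beyond the axioms is linear programming with structural imsets, or equivalently with Shannon's inequalities [Studený, 2005; Bouckaert et al., 2010]. No effective method is complete for all inputs, because implication is undecidable [Li, 2023; Kühne and Yashfe, 2022] and counterexamples can be searched for.

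This paper strengthens Shachter's theorem by means of one new transformation. For arbitrary graphs it derives everything that follows from Shannon's inequalities. For graphs on nested or ancestral sets, as defined in Section 2, it derives exactly what follows in probability. The class includes any two undirected graphs. It also includes any belief network together with any number of undirected graphs on its ancestral sets. We know of no published complete method or decision procedure for arbitrary premises on two vertex sets.

Several ingredients have precedents. The marking rule below is a form of the chase [Maier et al., 1979]. Networks with repeated variables occur as twin networks [Balke and Pearl, 1994], in the copy construction [Zhang and Yeung, 1998], and in inflation [Wolfe et al., 2019]. The balancing rule draws on imset identities, on the cancellation of factors used by Tanaka et al. [2015], and on the divergence argument behind conditional information inequalities [Zhang and Yeung, 1997; Kaced and Romashchenko, 2013]. Probabilities that are powers of a small parameter are familiar from Spohn [1988]. The main contribution here is the completeness proof: whenever the rules fail on one explicit finite network, the nodes of that network become the values of a counterexample.

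Section 2 fixes the notation. Section 3 defines lifting and establishes its properties for arbitrary graphs. Section 4 proves completeness, Section 5 adds deterministic elements, and Section 6 works through examples.

## 2. NOTATION AND BASIC CONCEPTS

Let $U$ be a set of $n$ **elements**. A **distribution** $P$ is a joint distribution of finite-valued random variables indexed by $U$. The numbers of values are arbitrary and zero probabilities are allowed. Juxtaposition of sets denotes union.

For disjoint sets $X,Z,Y$, the distribution satisfies the **statement** $I(X,Z,Y)$ if
$$P(x,z)P(y,z)=P(x,y,z)P(z)$$
for all values. Equivalently, $P(x,y,z)$ is a function of $(x,z)$ times a function of $(y,z)$. In that case
$$P(x_0,y_0,z)\,P(x_1,y_1,z)=P(x_0,y_1,z)\,P(x_1,y_0,z).\tag{1}$$
Statements with $X$ or $Y$ empty are regarded as always satisfied.

A **multiple undirected graph** (MUG) $M$ is a finite collection of undirected graphs whose **vertex sets** are subsets of $U$. It **satisfies** $I(X,Z,Y)$ if one of its graphs contains $XYZ$ and every path from $X$ to $Y$ in that graph meets $Z$. By enlarging $X$ and $Y$, any such separation extends to one in which $XYZ$ is the whole vertex set. A distribution satisfies $M$ if it satisfies all the statements that $M$ does. The MUG **implies** a statement if every distribution satisfying $M$ satisfies that statement.

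**Node deletion** joins all the neighbors of a node to each other and removes the node. It leaves the separations among the remaining nodes unchanged.

A **polymatroid** is a nondecreasing submodular function $h$ on the subsets of $U$ with $h(\emptyset)=0$. It satisfies $I(X,Z,Y)$ if $h(XZ)+h(YZ)=h(XYZ)+h(Z)$. A statement is a **Shannon consequence** of $M$ if it holds in every polymatroid that satisfies the statements of $M$. Polymatroids obey the graphoid axioms, so everything derivable by Shachter's transformations is a Shannon consequence.

Now order $U$, and let $D$ be a directed graph in which the parent set $\mathrm{Pa}(j)$ of each element $j$ consists of earlier elements. A set is **ancestral** if it contains the parents of its members. An ancestral set $S$ is **factored** if $M$ satisfies
$$I\big(j,\ \mathrm{Pa}(j),\ \{i\in S:i<j\}\setminus \mathrm{Pa}(j)\big)\qquad\text{for every }j\in S.\tag{2}$$
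Every ancestral subset of a factored set is factored. The MUG is **ancestral** with respect to $D$ if all its vertex sets are factored. There are three principal cases.

1. *Nested vertex sets.* Order $U$ so that the vertex sets are initial segments, and let every earlier element be a parent. The statements (2) are then empty.
2. *Two vertex sets $S_1$ and $S_2$.* Place $S_1\cap S_2$ first. For $j\in S_i$, let the parents of $j$ be the earlier members of $S_i$. Again the statements (2) are empty.
3. *A belief network $D$ with further graphs.* Let $M$ contain the moral graph of each initial segment of $D$. Then every ancestral set is factored, and any graphs on ancestral sets may be added.

In each case a vertex set may carry any number of graphs.

## 3. LIFTING MULTIPLE UNDIRECTED GRAPHS

Take a finite set of nodes, each labeled by an element. Labels may be repeated. A **row** is a set of nodes with distinct labels, and it is a row **over** $S$ if its set of labels is $S$. A **network** $N$ is a directed acyclic graph on these nodes in which every **family** $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ is a row.

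A network describes a way of sampling from a distribution $P$. Given values for the nodes, let $P[r]$ be the probability under $P$ that the labels of the row $r$ take the values of its nodes. Sample each node $v$ in turn with probabilities $P[\mathrm{fa}(v)]/P[\mathrm{pa}(v)]$, or uniformly if the denominator is zero. Call the resulting joint distribution $Q_N$. This interpretation is used to prove soundness; the rules themselves do not mention $P$.

A **swap** $\{r,s\}\leftrightarrow\{r',s'\}$ allows two rows to be exchanged for two others, in either direction. The swaps available at the start merge and split rows:
$$\{r,s\}\leftrightarrow\{r\cup s,\ r\cap s\}.$$
Such a swap is available when $r\cup s$ is a row and $M$ satisfies $I(X,Z,Y)$, where $X,Z,Y$ are the label sets of $r\setminus s$, $r\cap s$, $s\setminus r$.

Fix a network $N$. The following three rules may be applied repeatedly in any order.

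**Marking.** Mark the empty row, and mark any subset of a marked row. If the parent set of a node in $N$ is marked, mark its family. If both rows on one side of an available swap are marked, mark the rows on the other side.

**Balancing.** A **rewiring** is a network on the same labeled nodes such that, at each node whose parents differ from those in $N$, the old and new families are both marked. Take a list of rewirings, with repetitions allowed, and fill two bags (multisets) of rows. For each changed node in each rewiring, put its new family and old parent set in the first bag, and its old family and new parent set in the second. The same extra marked rows may be added to both bags. If available swaps among marked rows turn one bag into the other, declare every rewiring in the list **certified**.

**Substitution.** Suppose a certified rewiring changes only the node $v$, replacing its parent set $u$ by $u'$. For every node $g$ with the same label as $v$, make available the swap
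$$\{u\cup g,\ u'\}\leftrightarrow\{u'\cup g,\ u\}.$$

Call a row **primary** if it lies in an ancestral set of $N$ whose nodes are pairwise adjacent. Choose a primary row, a certified rewiring, and an ancestral set of that rewiring containing the row. Form the moral graph of this set, in which two nodes are joined when they lie in a common family of one of its members. Remove the nodes outside the primary row by node deletion, and replace the remaining nodes by their labels. The MUG obtained by adding this graph to $M$ is said to be derived by **lifting**.

For the proofs it helps to write balancing additively. Give each row $r$ a formal symbol $[r]$, and put
$$\partial N'=\sum_v\big([\mathrm{fa}'(v)]-[\mathrm{pa}'(v)]-[\mathrm{fa}(v)]+[\mathrm{pa}(v)]\big),$$
where primes refer to the rewiring $N'$. Unchanged nodes contribute zero. A list $N_1,\dots,N_k$ can be balanced exactly when $\sum_i\partial N_i$ is an integer combination of the **swap vectors** $[r]+[s]-[r']-[s']$ of available swaps among marked rows. Indeed, with enough extra rows in the bags, the swaps in any such combination can be performed one after another.

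**Theorem 1.** Let $M$ be any MUG. Every distribution that satisfies $M$ satisfies every MUG derived from $M$ by lifting.

**Proof:**

Let $P$ satisfy $M$. We show by induction on the rule applications that:

- (a) $P[r]>0$ almost surely under $Q_N$, for every marked row $r$;
- (b) $P[r]P[s]=P[r']P[s']$ almost surely under $Q_N$, for every available swap;
- (c) $Q_{N'}=Q_N$ for every certified $N'$.

The initial swaps satisfy (b) by the definition of independence. Marking preserves (a): a subrow has at least the probability of the row, a sampled value has positive conditional probability, and (b) carries positivity across a swap.

For balancing, let $L(r)$ be the expectation of $-\log P[r]$ under $Q_N$. It is finite for marked rows by (a). Extended linearly, it vanishes on swap vectors by (b). In the ratio $Q_N/Q_{N'}$ the factors of unchanged nodes cancel, so
$$L(\partial N')=\sum_\omega Q_N(\omega)\log\frac{Q_N(\omega)}{Q_{N'}(\omega)}.$$
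This divergence is nonnegative and vanishes only if $Q_{N'}=Q_N$. For a balanced list the divergences sum to zero, which gives (c).

For substitution, note that $v$ has the same descendants in both networks. Sum its proper descendants out of the equality $Q_N=Q_{N'}$. Each side becomes the common distribution of the nondescendants, times a conditional distribution for $v$. Hence, almost surely, the label of $v$ has the same conditional distribution under $P$ given the values of $u$ as given the values of $u'$. Evaluating both at the value of $g$ gives (b) for the new swap.

Finally, by the chain rule, a primary row has the same distribution under $Q_N$ as its labels have under $P$. The marginal of $Q_{N'}$ on an ancestral set is a product of functions of families, so it satisfies the moral graph of that set. By (c), so does $Q_N$. Node deletion creates no new separations, so $P$ satisfies the added graph. Q. E. D.

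When the rules can do no more, there is a function on rows that behaves like $L$.

**Lemma 1.** Fix $N$ and a list of networks on its nodes. Apply the rules until nothing changes, using only rewirings from the list. Then there is a rational function $\ell$ on the marked rows, extended linearly, such that:

- (i) $\ell(\emptyset)=0$, and $\ell$ vanishes on all swap vectors;
- (ii) $\ell(\partial N')\ge0$ for every rewiring $N'$ in the list, with strict inequality if $N'$ is not certified.

**Proof:**

The process stops because there are finitely many rows, swaps and networks. Work in the rational vector space on the marked rows, modulo the span of the swap vectors. Let $C$ be the cone generated by the vectors $\partial N'$ of the rewirings in the list.

If $-\partial N'\in C$, then clearing denominators gives a balanced list containing $N'$, so $N'$ is certified. For each uncertified $N'$, Farkas' lemma therefore gives a linear functional that is nonnegative on $C$ and positive at $\partial N'$. Let $\ell$ be the sum of these functionals. The coefficients of each swap vector and each $\partial N'$ sum to zero, so we may subtract a constant from all values of $\ell$ to obtain $\ell(\emptyset)=0$. Q. E. D.

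**Theorem 2.** Let $M$ be any MUG. Every Shannon consequence of $M$ is satisfied after one lifting. In particular, so is every statement derivable by node deletion and graph combination.

**Proof:**

Let $N$ be a complete directed acyclic graph with one node per element. Every subset of $U$ is a primary row and becomes marked. For a statement $\sigma=I(X,Z,Y)$, order the nodes as $Z$, $X$, $Y$, and then the rest. Let $N_\sigma$ have all forward arcs except those from $X$ to $Y$. The sum defining $\partial N_\sigma$ telescopes:
$$\partial N_\sigma=[XZ]+[YZ]-[XYZ]-[Z].$$

Apply Lemma 1 to the list of all $N_\sigma$. By (ii), $\ell$ is submodular, so $h(S)=\ell(S)+K|S|$ is a polymatroid for large $K$. By (i), it satisfies the statements of $M$. If $\sigma$ is a Shannon consequence, then $\ell(\partial N_\sigma)=0$, so $N_\sigma$ is certified. The moral graph of its ancestral set $XYZ$ satisfies $\sigma$. Q. E. D.

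## 4. GRAPHICAL REPRESENTATION OF PROBABILISTIC IMPLICATION

For ancestral MUGs, lifting finds every valid consequence. The conclusion need not be a statement on an ancestral set.

**Theorem 3.** Let $M$ be a MUG on $n$ elements that is ancestral with respect to $D$. Then $M$ implies $I(X,Z,Y)$ if and only if one lifting produces a MUG that satisfies $I(X,Z,Y)$.

Given $M$ and $D$, the question can be decided in time polynomial in $4^{2^n}$ and the size of $M$. If the statement is not implied, there is a counterexample with at most $4^{2^n}$ joint configurations.

**Proof:**

One direction is Theorem 1. For the other, assume that $X$ and $Y$ are nonempty. Put $O=XYZ$, let $A$ be the smallest ancestral set containing $O$, and put $H=A\setminus O$.

If $A$ is not factored, then no vertex set contains $O$. Take uniform bits on $U$, conditioned on the bits in $O$ having even sum. The bits in each vertex set are independent, so this distribution satisfies $M$. It violates $I(X,Z,Y)$, so the statement is not implied. From now on assume that $A$ is factored.

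*Step 1: The network.*

Begin with two rows over $A$,
$$w_0=z\cup x_0\cup y_0\cup k_0,\qquad w_1=z\cup x_1\cup y_1\cup k_1,$$
which share only $z$. Here $z,x_i,y_i,k_i$ are rows over $Z,X,Y,H$. Order each $w_i$ by these four parts, using the order of $U$ within each part. Give each node all its predecessors in its row as parents. Call the nodes of $z,x_0,x_1,y_0,y_1$ the **query nodes**, and write $o_{ab}=z\cup x_a\cup y_b$ for $a,b\in\{0,1\}$.

Next visit the elements $j\in U$ in order. For every row $u$ over $\mathrm{Pa}(j)$, add a new node $f_{j,u}$ with label $j$ and parent set $u$. This completes $N$.

We use the following list of networks.

- (R1) For a node $f$ with label $j$ that is not a query node, and a row $u$ over $\mathrm{Pa}(j)$, change the parent set of $f$ to $u$.
- (R2) For a row $r$ over $A$ containing some $o_{ab}$, change the parents of each node of $r\setminus o_{ab}$. Its new parents are $o_{ab}$ and the nodes of $r\setminus o_{ab}$ with earlier labels.
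- (R3) In the parent sets of the nodes of $y_0$ and $y_1$, exchange $x_0$ with $x_1$. Call this network $N^*$.

All these graphs, and $N$ itself, are acyclic. Their arcs respect the order that lists $z,x_0,x_1,y_0,y_1$ first and then all other nodes by label. By telescoping,
$$\partial N^*=[o_{01}]+[o_{10}]-[o_{00}]-[o_{11}].\tag{3}$$

Apply the rules with this list until nothing changes. Suppose $N^*$ is certified. Its ancestral set $z\cup x_0\cup x_1\cup y_0$ has a moral graph with cliques $z\cup x_0$ and $z\cup x_1\cup y_0$. The row $o_{00}$ is primary. Deleting $x_1$ gives a graph that satisfies $I(X,Z,Y)$, as required.

Suppose instead that $N^*$ is not certified, and take $\ell$ from Lemma 1. We construct a distribution that satisfies $M$ and violates (1). The possible values of an element $j$ will be the nodes labeled $j$. A configuration of a set $S$ is then the same thing as a row over $S$.

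*Step 2: The conditional probabilities.*

Every node that occurs in a marked row has a marked family. This follows by induction on the marking steps: subsets and swaps introduce no new nodes, and the remaining step introduces a node by marking its family.

For each node $f$ that has a marked family and is not a query node, put
$$\beta(f)=\ell(\mathrm{fa}(f))-\ell(\mathrm{pa}(f)).$$
For all other nodes let $\beta(f)=-K$, where $K$ is a large constant. If $u$ is a marked row over $\mathrm{Pa}(j)$ and $f$ has label $j$, define
$$\delta(u,f)=\begin{cases}\ell(u\cup f)-\ell(u)-\beta(f)&\text{if }u\cup f\text{ is marked},\\ \infty&\text{otherwise.}\end{cases}$$
Then $\delta(u,f)\ge0$. For a query node this holds by the choice of $K$. For any other node, a finite $\delta(u,f)$ equals $\ell(\partial N')$ for a rewiring $N'$ of type (R1), and Lemma 1 applies.

Fix $j$, and call the function $\delta(u,\cdot)$ the **profile** of $u$. Among the marked rows over $\mathrm{Pa}(j)$, choose representatives $u_1,\dots,u_q$ of the distinct profiles. Put $f_i=f_{j,u_i}$. We claim that
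$$\delta(u_i,f_i)=0,\qquad \delta(u_i,f_m)>0\quad\text{for }i\ne m.\tag{4}$$

The equality holds because $u_i$ is the parent set of $f_i$. Suppose $\delta(u_i,f_m)=0$ with $i\ne m$. By Lemma 1, the rewiring that changes the parents of $f_m$ from $u_m$ to $u_i$ is certified. Substitution has therefore supplied the swap $\{u_m\cup g,u_i\}\leftrightarrow\{u_i\cup g,u_m\}$ for every $g$ labeled $j$. Thus $u_m\cup g$ is marked exactly when $u_i\cup g$ is, and in that case
$$\ell(u_m\cup g)-\ell(u_m)=\ell(u_i\cup g)-\ell(u_i).$$
The two profiles coincide, a contradiction. This proves (4).

For small $\varepsilon>0$, with $\varepsilon^\infty=0$, we seek conditional probabilities of the form
$$p_j(f\mid u)=\gamma_f\,\varepsilon^{\delta(u,f)},$$
where $\gamma_f>0$ does not depend on $u$. Let $n_j$ be the number of nodes labeled $j$. Put $\gamma_f=1/(2n_j)$ for those other than $f_1,\dots,f_q$. Rows with the same profile impose the same normalization condition, so it remains to solve
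$$\sum_{m=1}^q\varepsilon^{\delta(u_i,f_m)}\gamma_{f_m}=1-\frac1{2n_j}\sum_{f\notin\{f_1,\dots,f_q\}}\varepsilon^{\delta(u_i,f)},\qquad i=1,\dots,q,$$
where the last sum is over nodes labeled $j$.

The right sides lie in $[1/2,1]$. By (4), the matrix on the left tends to the identity as $\varepsilon\to0$. For all small $\varepsilon$ there is therefore a solution with every $\gamma_{f_m}\in[1/4,2]$. In particular, all the $\gamma_f$ lie between two positive constants that do not depend on $\varepsilon$.

For unmarked $u$, let $p_j(\cdot\mid u)$ be uniform. Define $P=\prod_{j\in U}p_j$, a belief network distribution on $D$.

*Step 3: The distribution satisfies $M$.*

Put $\varphi(r)=\varepsilon^{\ell(r)}$ if $r$ is marked and $\varphi(r)=0$ otherwise. We claim that for every factored set $S$ and every row $r$ over $S$,
$$P(r)=\varphi(r)\prod_{f\in r}\gamma_f\,\varepsilon^{-\beta(f)}.\tag{5}$$

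This is clear for $S=\emptyset$. Otherwise let $j$ be the last element of $S$, and let $f$ be the node of $r$ labeled $j$. Put $r'=r\setminus f$, and let $u$ be the part of $r$ over $\mathrm{Pa}(j)$. The set $S\setminus j$ is factored, so (5) holds for $r'$ by induction. Since $S$ is ancestral, $P(r)=P(r')\,p_j(f\mid u)$.

If $r'$ is unmarked, so is $r$, and both sides of (5) vanish. If $r'$ is marked, so is $u$. By (2), the swap $\{r',u\cup f\}\leftrightarrow\{r,u\}$ is available. Hence $r$ is marked exactly when $u\cup f$ is, and then
$$\ell(r)=\ell(r')+\ell(u\cup f)-\ell(u).$$
The definition of $p_j$ now gives (5).

Consider a separation $I(X',Z',Y')$ in a graph of $M$ whose vertex set is $S=X'Y'Z'$. For a row $r$ over $S$, let $r_1,r_2,r_0$ be its parts over $X'Z'$, $Y'Z'$, $Z'$. The swap $\{r_1,r_2\}\leftrightarrow\{r,r_0\}$ is available, so
$$\varphi(r)=\varphi(r_1)\,\varphi(r_2)/\varphi(r_0),$$
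with $0/0=0$. By (5), $P(r)$ is a function of $r_1$ times a function of $r_2$. Thus $P$ satisfies $I(X',Z',Y')$. All other separations follow from these by decomposition, so $P$ satisfies $M$.

*Step 4: The distribution violates $I(X,Z,Y)$.*

For a marked row $r$ put $\kappa(r)=\ell(r)-\sum_{f\in r}\beta(f)$. By (5), a marked row $r$ over $A$ has probability of exact order $\varepsilon^{\kappa(r)}$ as $\varepsilon\to0$, and an unmarked row has probability zero.

Let $r$ be a marked row over $A$ that contains $o=o_{ab}$. The corresponding network $N'$ of type (R2) is a rewiring. Its new families are subsets of $r$, and its old families are marked by the first observation in Step 2. By telescoping and Lemma 1,
$$0\le\ell(\partial N')=\ell(r)-\ell(o)-\sum_{f\in r\setminus o}\beta(f)=\kappa(r)-\kappa(o).$$
Summing over the finitely many such $r$ shows that $P(o_{ab})$ is at most a constant times $\varepsilon^{\kappa(o_{ab})}$ if $o_{ab}$ is marked. If $o_{ab}$ is unmarked, then $P(o_{ab})=0$.

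The rows $w_0$ and $w_1$ are marked, by marking their families in order. For them the network (R2) is $N$ itself, so $\kappa(w_0)=\kappa(o_{00})$ and $\kappa(w_1)=\kappa(o_{11})$. Therefore $P(o_{00})P(o_{11})$ is at least a positive constant times $\varepsilon^{\kappa(o_{00})+\kappa(o_{11})}$.

If $o_{01}$ or $o_{10}$ is unmarked, (1) fails at once. Otherwise $N^*$ is an uncertified rewiring. The terms $\beta(f)$ cancel in the following expression, so (3) and Lemma 1 give
$$\kappa(o_{01})+\kappa(o_{10})-\kappa(o_{00})-\kappa(o_{11})=\ell(\partial N^*)>0.$$
Hence
$$\frac{P(o_{01})P(o_{10})}{P(o_{00})P(o_{11})}\longrightarrow0\qquad\text{as }\varepsilon\to0,$$
and (1) fails for small $\varepsilon$. So $M$ does not imply the statement.

*Step 5: The bounds.*

Let $T_j$ be the number of rows whose labels are among the first $j$ elements, so $T_0=1$. Since $n_j\le T_{j-1}+2$, we have
$$T_j=T_{j-1}(n_j+1)\le4T_{j-1}^2.$$
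Thus $4T_n\le4^{2^n}$, which also bounds the number of joint configurations of the counterexample.

The numbers of possible swaps and of networks in the list are polynomial in $T_n$. Whether a rewiring can be certified is a linear program of polynomial size, as in Lemma 1. The rules can therefore be exhausted in time polynomial in $T_n$ and the size of $M$. By Steps 1–4 and Theorem 1, the statement is implied exactly when $N^*$ is certified. Q. E. D.

## 5. EXTENSION TO DETERMINISTIC ELEMENTS

A **functional dependency** $W\to j$, with $j\notin W$, asserts that $j$ is almost surely a function of $W$. Such premises are handled by one further rule within a lifting.

**Identification.** Suppose $W\to j$ is given, $u$ is a row over $W$, and $f$ and $g$ are nodes labeled $j$ with $u\cup f$ and $u\cup g$ marked. Then **identify** $f$ and $g$: make available the swaps $\{r\cup f,\emptyset\}\leftrightarrow\{r\cup g,\emptyset\}$ for all rows $r$ without the label $j$.

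The next theorem assumes that $U$ itself is factored, as it is in cases 1 and 3 of Section 2. The dependencies need bear no relation to $D$.

**Theorem 4.** Let $M$ be an ancestral MUG in which $U$ is factored, and let $F$ be any set of functional dependencies. A statement holds in all distributions satisfying $M$ and $F$ if and only if it is satisfied after one lifting with identification. The bounds of Theorem 3 still hold, with $F$ counted in the input size.

**Proof:**

By property (a) in the proof of Theorem 1, identified nodes have equal values almost surely. The new swaps therefore have property (b), which proves soundness.

For completeness, repeat Steps 1–5 with the additional rule. Identified nodes already occur in marked rows, so the first observation in Step 2 remains true. If $N^*$ is not certified, we obtain a distribution $P$ that satisfies $M$, violates the statement, and obeys (5) with $S=U$.

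Write $\bar f$ for the class of $f$ under the equivalence relation generated by identification. Let $\bar P$ be the distribution of the classes under $P$. By the new swaps, $\varphi(r)$ depends only on the classes of the nodes of $r$. Let $\pi(f)$ be the weight $\gamma_f\varepsilon^{-\beta(f)}$ divided by the total weight of $\bar f$. Then (5) gives
$$P(r)=\bar P(\bar r)\prod_{f\in r}\pi(f)$$
for rows over $U$, and by summation for all rows. The factors $\pi(f)$ are positive and cancel in the definition of independence. Hence $P$ and $\bar P$ satisfy the same statements.

It remains to check that $\bar P$ satisfies each $W\to j$ in $F$. Take two rows over $Wj$ that have positive probability and whose parts over $W$ agree class by class. Both are marked, by (5). Replacing a node by an equivalent one preserves marks, so we may make their parts over $W$ equal. Their nodes labeled $j$ have then been identified. Thus the classes on $W$ determine the class at $j$. Q. E. D.

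## 6. EXAMPLES

The network of Section 4 covers the worst case. The derivations below need at most two nodes per element. Each premise $I(X,Z,Y)$ is represented by the graph with cliques $XZ$ and $YZ$.

### 6.1 A CYCLIC PROPERTY

Take the premises $I(a,c,b)$, $I(a,d,c)$ and $I(a,b,d)$. In the network of Theorem 2, use the three rewirings for $I(a,b,c)$, $I(a,c,d)$ and $I(a,d,b)$. Their vectors sum to
$$[ab]+[ac]+[ad]+[bc]+[bd]+[cd]-[abc]-[abd]-[acd]-[b]-[c]-[d].$$
This is also the sum of the three swap vectors of the premises, so all three conclusions are derived.

Longer cycles work in the same way. They are the rules with which Studený [1992] showed that independence has no finite axiomatization.

### 6.2 A BELIEF NETWORK WITH FURTHER GRAPHS

Let $a$ and $b$ be independent, and let $c$ and $d$ be their children, with $I(c,ab,d)$. Add the premises $I(a,c,b)$ and $I(a,d,b)$. This MUG is ancestral. We derive its known consequence $I(a,cd,b)$ [Studený, 2005].

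Use only the two rows $cda_0b_0$ and $cda_1b_1$ of Step 1. The added premises mark $a_ib_mc$ and $a_ib_md$ for all $i,m\in\{0,1\}$. Then $I(c,ab,d)$ marks $a_ib_mcd$. Modulo swap vectors,
$$[a_ib_mcd]\equiv\big([a_ic]+[b_mc]-[c]\big)+\big([a_id]+[b_md]-[d]\big)-\big([a_i]+[b_m]-[\emptyset]\big).$$
No term on the right involves both indices. Hence (3) is a combination of swap vectors, and $N^*$ is certified.

### 6.3 TWO VERTEX SETS

On one vertex set the graphoid axioms are complete. On two nested vertex sets even Shannon's inequalities are not. Let $M$ consist of the graph on $\{a,b,c\}$ with no arcs, together with five graphs on $\{a,b,c,p,q,t\}$ representing
$$I(p,ab,cqt),\quad I(q,bc,apt),\quad I(t,ac,bpq),\quad I(t,cp,abq),\quad I(t,aq,bcp).$$
We show that lifting derives $I(abc,pq,t)$, although this is not a Shannon consequence.

For the derivation, use the rows $pqa_0b_0c_0t_0$ and $pqa_1b_1c_1t_1$. The graph without arcs marks $a_1b_1c_0$ and $a_1b_0c_0$. The first two statements then mark $a_1b_1c_0p$ and $a_1b_0c_0q$. So every row in the following chain is marked:
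$$a_0b_0c_0pq\ \supset\ c_0p\ \subset\ a_1c_0p\ \supset\ a_1c_0\ \subset\ a_1c_0q\ \supset\ a_1q\ \subset\ a_1b_1c_1pq.$$
For consecutive rows $u,u'$ and for $f\in\{t_0,t_1\}$, one of the last three statements supplies the swap $\{u\cup f,u'\}\leftrightarrow\{u'\cup f,u\}$. Hence all the rows $u\cup f$ are marked, and $[u\cup f]-[u]$ is constant along the chain modulo swap vectors. Comparing the two ends for $t_0$ and for $t_1$ shows that $\partial N^*$ is a combination of swap vectors. The statement is derived.

For the polymatroid, take independent vectors $e_1,\dots,e_5$ and the subspaces
$$a=\langle e_1,e_2\rangle,\quad b=\langle e_3\rangle,\quad c=\langle e_4,e_5\rangle,\quad p=\langle e_1,e_2+e_3\rangle,\quad q=\langle e_5,e_3+e_4\rangle.$$
For $S\subseteq\{a,b,c,p,q\}$, let $h(S)$ be the dimension of its span $\langle S\rangle$. Put $\theta(S)=0$ if $\langle S\rangle$ contains one of $\langle ac\rangle$, $\langle cp\rangle$, $\langle aq\rangle$, and put $\theta(S)=1$ otherwise. Define $h(St)=h(S)+\theta(S)$. The set $pq$ spans four dimensions and each larger set spans all five, so $\theta(pq)=1$.

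The function $h$ is nondecreasing, because $\theta$ drops only when the span grows. Since $\theta$ is nonincreasing, submodularity could fail only for a pair $St,Tt$ with
$$\theta(S)=\theta(T)=0,\qquad\theta(S\cap T)=1,\qquad\langle S\rangle\cap\langle T\rangle=\langle S\cap T\rangle.$$
In that case $\langle S\cap T\rangle$ contains $e_1$ and $e_5$, so $S\cap T$ meets both $\{a,p\}$ and $\{c,q\}$. Together with $\theta(S\cap T)=1$, this forces $S\cap T=pq$. Then $S$ and $T$ are larger than $pq$ and both span the whole space, contradicting the last equality. So $h$ is a polymatroid.

In this polymatroid $a,b,c$ are independent. The element $p$ adds no rank to $ab$, $q$ adds none to $bc$, and $t$ adds none to $ac$, $cp$ or $aq$. Thus $h$ satisfies $M$. But $t$ adds rank one to $pq$ and none to $abcpq$, so $h$ violates $I(abc,pq,t)$.

## 7. CONCLUSIONS

Allowing an element to label several nodes takes graphical inference beyond the graphoid axioms without any assumption of positivity. For every MUG, lifting is sound for finite-valued variables and derives all Shannon consequences. For ancestral MUGs, including all those with nested vertex sets or only two vertex sets, it derives exactly the probabilistic consequences. In that class a failed derivation on the network of Section 4 yields a counterexample.

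Some restriction on the input is unavoidable, since general implication is undecidable. We do not claim that the ancestral class is the largest on which lifting is complete, or that the doubly exponential bound is optimal.
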